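# Polynomial-Time Sampling from Functions Close to an Unknown PSD Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive semi-definite (PSD) model is easy to sample once its parameters are known, but fitting one to evaluations of a density can have a cost exponential in the dimension. We show that the existence of a concise model is enough. If an un-normalized density on $\mathbb R^d$ is within a factor $\kappa$ of some unknown Gaussian PSD model with $m$ centers, then it can be sampled to precision $\varepsilon$ in polynomial time from $\widetilde O(d)\cdot\mathrm{poly}(m\kappa/\varepsilon)$ evaluations. No gradients, warm start, separation of the centers or bound on the coefficients are needed. We also prove that every Gaussian PSD density lies pointwise below $\mathrm{poly}(m)$ times an ordinary Gaussian mixture, in any dimension and whatever cancellations occur in the model.

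## 1 Introduction

Drawing independent samples from a density known only through un-normalized evaluations is a basic task in statistics and machine learning. In high dimension, few classes of multimodal densities are known for which it takes polynomial time.

Marteau-Ferey, Bach and Rudi [1] proposed to fit a PSD model [2, 3] to the evaluations and then to sample from the model. Their second step is polynomial in the dimension $d$ and in the number $m$ of centers. Their first step spreads the centers uniformly over a cube, so its constants may be exponential in $d$. This is unavoidable for general smooth functions (see also [4]). However, the appeal of PSD models is that they represent many densities with few centers. The natural question is whether a target that has a concise model can be sampled cheaply when that model is not known.

The closest results concern mixtures with positive weights. Ge, Lee and Risteski [5] proved that simulated tempering samples, in polynomial time, bounded smooth perturbations of a mixture of translates of a well-conditioned log-concave density. Zhou [6] obtained a logarithmic dependence on the precision for such mixtures. Both proofs decompose a Markov chain according to the label of the mixture component. A PSD model has no such label. Its coefficients can be negative and arbitrarily large, it can vanish on hypersurfaces, and its mass need not lie near its centers. Even for a signed mixture whose components are known [7, 8], rejection from the positive terms can have an arbitrarily small acceptance probability.

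We make the following contributions.

1. In Sec. 3, we give a polynomial-time algorithm that samples any function within a polynomial factor of a Gaussian PSD model with polynomially many centers, using only evaluations (Theorem 1 and Corollary 1). The number of evaluations is nearly linear in $d$, which is optimal. To our knowledge, this is the first such guarantee for mixtures with signed coefficients.
2. In Sec. 4, we show that every Gaussian PSD density is bounded everywhere by $m^C$ times a Gaussian mixture with the same bandwidth, for an absolute constant $C$ (Theorem 2).

Both results follow from a single property of PSD models, introduced in Sec. 2, which several non-parametric classes share.

## 2 Background on PSD Models

A Gaussian PSD model with centers $x_1,\dots,x_m\in\mathbb R^d$, bandwidth parameter $\eta\in\mathbb R^d_{++}$ and coefficients $A\succeq0$ is the function
$$f_\star(x)=\sum_{i,j=1}^mA_{ij}k_\eta(x,x_i)k_\eta(x,x_j),\qquad k_\eta(x,x')=e^{-(x-x')^\top\mathrm{diag}(\eta)(x-x')}.$$

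Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$, and write $\gamma=\gamma_1$ and $\varphi_u=\gamma(\cdot-u)$. After rescaling the coordinates we may assume $\eta=\frac14\mathbf 1_d$. We call such a model *standard*. Factoring $A$ then gives
$$f_\star=\gamma\sum_l g_l^2,\qquad g_l\in\mathrm{span}\{e^{\langle x_i,\cdot\rangle/2}:1\le i\le m\}.\tag{1}$$
This span is invariant under translations. We will use the following consequence.

**Definition 1 (Splitting).** Let $f\ge0$ be a Borel function with $\int f>0$, such that $\Phi=f/\gamma$ grows at most exponentially. We write $f\in\mathcal F_K$ if, for all $\beta\in(0,1]$ and $t\in(0,1/\beta]$, there is a Borel function $s:\mathbb R^d\to[0,\infty)$ with
$$\int s\,\gamma_t\le K,\qquad \Phi(x+y)^\beta\le s(y)\,(\Phi^\beta*\gamma_t)(x)\quad\text{for all }x,y.\tag{2}$$

The growth condition is qualitative and enters no bound. Throughout, $p=f/\int f$ is the target density.

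To interpret (2), take $\beta=1$ and $t<1$. A sample from $p$ is the sum of two pieces whose joint density is proportional to $\Phi(x+y)\gamma_{1-t}(x)\gamma_t(y)$. For a single Gaussian $\varphi_u$, the pieces are independent. Under (2), their joint density is at most $K$ times a product density. The function $s$ is a sensitivity bound in the sense of Langberg and Schulman [9].

### 2.1 Main properties of the class

The following two propositions are proved in Appendix B.

**Proposition 1 (Stability).** Let $f\in\mathcal F_K$.

- (a) Positive multiples and translates of $f$ belong to $\mathcal F_K$. So does $x\mapsto f(x/\sqrt\beta)^\beta$, for $0<\beta\le1$.
- (b) If $f'$ is Borel and $f\le f'\le\kappa f$, then $f'\in\mathcal F_{\kappa K}$.
- (c) If $f'\in\mathcal F_{K'}$, then $f+f'\in\mathcal F_{K+K'}$.

**Proposition 2 (Examples).**

- (a) Let $g_1,\dots,g_k$, not all zero, lie in a translation-invariant space of continuous complex functions of dimension $m$. For $0<a\le2$, the function $(\sum_l|g_l|^2)^{a/2}\gamma$ belongs to $\mathcal F_m$.
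- (b) Let $W\in\mathbb R^{k\times d}$ have orthonormal rows and let $F:\mathbb R^k\to\mathbb R$ be $L$-Lipschitz. Then $e^{F(Wx)}\gamma(x)$ belongs to $\mathcal F_K$ with $K=(2(L+2)^2)^k$.
- (c) Let $F$ be continuously differentiable, with all its gradients in a compact convex set of Gaussian width $w$. Then $e^F\gamma\in\mathcal F_K$ with $K=e^{2w}$.

By (a), every nonzero standard PSD model with $m$ centers belongs to $\mathcal F_m$. So does the absolute value of any nonzero signed mixture $\sum_{i\le m}a_i\varphi_{u_i}$.

By (b) and Proposition 1, we also cover sums $\sum_i\varphi_{u_i}(x)e^{F_i(W_ix)}$, where each term carries an arbitrary Lipschitz potential in a few unknown directions. The measures in (c) are those of low gradient complexity studied by Eldan [10].

## 3 A Sampling Algorithm for Unknown PSD Models

### 3.1 Tracking Gaussian centers across temperatures

The algorithm does not estimate the parameters of the model, which the evaluations do not determine. It looks for the points $u$ such that $\varphi_u$ overlaps the target. We measure overlap by the Hellinger affinity $\mathrm{Aff}(g,h)=\int\sqrt{gh}$. Two lemmas, proved in Appendix C, make this search possible.

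**Finding one center.** Given a probability density $\rho$, draw $X\sim\rho$ and set $Y=X+\sqrt2Z$, where $Z$ is an independent standard Gaussian vector. Draw $X_1,\dots,X_{5d}$ independently from the conditional law of $X$ given $Y$, and set
$$\hat v=\frac32\cdot\frac1{5d}\sum_{i=1}^{5d}X_i-\frac12Y.\tag{3}$$

**Lemma 1.** Let $f\in\mathcal F_K$, and let $\rho\le\Lambda p$ be a probability density. Then
$$\mathbb E\,\mathrm{Aff}(\rho,\varphi_{\hat v})^2\ge\tfrac12(K\Lambda)^{-12}.$$

Thus every part of $p$ with non-negligible mass overlaps some unit Gaussian, with a bound independent of $d$. The vector $\hat v$ estimates the Föllmer drift of $\rho$ at time $1/3$. The use of this drift to compare a measure with Gaussian mixtures goes back to Eldan [10].

**Heating loses no center.** For $j\ge0$, let $f_j(x)=f(2^{j/2}x)^{2^{-j}}$ and $p_j=f_j/\int f_j$.

**Lemma 2.** If $f\in\mathcal F_K$, then for all $u\in\mathbb R^d$ and $j\ge0$,
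$$\mathrm{Aff}(p_j,\varphi_{2^{-j/2}u})\ge K^{-3/2}\,\mathrm{Aff}(p,\varphi_u)^2.$$

The loss does not depend on $j$. For large $j$, all relevant points $2^{-j/2}u$ are near the origin, and we can follow them down to $j=0$.

**Main parameters.** We are given $K\ge2$, a bound $R\ge1$ such that $\int|x|^2p\le R^2$, and $\varepsilon,\delta\in(0,1/2]$. Set
$$P=\Big\lceil\max\Big\{100,\ \frac K\varepsilon,\ 2\log_2\frac{\log_2(2R)}\delta\Big\}\Big\rceil,\qquad\theta=P^{-7},\qquad\alpha=P^{-16},$$
$$n=\alpha^{-66},\qquad B=\alpha^{-1096},\qquad T=dnB\alpha^{-63},\qquad J=\lceil2\log_2(4R/\theta)\rceil.$$

**Algorithm 1.** Start with the list $\mathcal C=(0)$. For $j=J,J-1,\dots,0$:

1. Set $q=\sum_{c\in\mathcal C}\varphi_c$.
2. Form $8P+1$ independent averages, each of $nB$ copies of $|\mathcal C|f_j(X)/q(X)$ with $X\sim q/|\mathcal C|$. Let $\hat\zeta$ be their median. Abort if $\hat\zeta=0$, and otherwise set $\lambda=8/\hat\zeta$.
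3. Set $h=\min(\lambda f_j,Bq)$. If $j=0$, return $(\lambda,\mathcal C)$, which specifies $h$.
4. For $i=1,\dots,n$, set $c_i=\mathrm{Center}\big((h-\sum_{l<i}\varphi_{c_l})_+\big)$.
5. Replace $\mathcal C$ by $(\sqrt2c_1,\dots,\sqrt2c_n)$.

**Details for Algorithm 1.** The routine $\mathrm{Center}(g)$ computes (3) for $\rho=g/\int g$ by rejection sampling.

- Proposals for $X$ come from $q/|\mathcal C|$.
- Proposals for the $X_i$ come from the density proportional to $q(x)\gamma_2(Y-x)$. This is the mixture of the laws $\mathcal N(\frac{2c+Y}3,\frac23I_d)$, for $c\in\mathcal C$, with weights proportional to $\gamma_3(Y-c)$.
- A proposal $x$ is accepted with probability $g(x)/(Bq(x))$, which takes one evaluation of $f$.
- If $T$ proposals in total do not suffice, the routine returns $0$.

Once the algorithm has returned, we draw samples from $\hat p=h/\int h$ by rejection from $q/|\mathcal C|$ in the same way.

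**Guarantees of the algorithm.** We count real arithmetic, comparisons, elementary functions and scalar uniform or Gaussian draws at unit cost. The letter $C$ denotes absolute constants. The proofs are in Appendix D.

**Theorem 1.** Let $f\in\mathcal F_K$ satisfy $\int|x|^2p\le R^2$. Algorithm 1 uses at most $d\,P^C\log(2R)$ evaluations of $f$ and $d^2P^C\log(2R)$ other operations. With probability at least $1-\delta$, its output has the following properties.

- (i) $\hat p\le p/(1-\varepsilon)$ everywhere. In particular, $d_{TV}(\hat p,p)\le\varepsilon$.
- (ii) Any number of i.i.d. samples can be drawn from $\hat p$, each with at most $P^C$ evaluations on average.
- (iii) $(1-\varepsilon)\int f\le\lambda^{-1}\int h\le\int f$.

The acceptance probability in (ii) is $\int h/(B|\mathcal C|)$. By (iii), the acceptance frequency therefore also estimates the normalizing constant.

**Corollary 1 (Unknown PSD models).** Let $f_\star$ be a nonzero Gaussian PSD model with $m$ centers in $[-D,D]^d$ and $\eta\in[1/D,D]^d$, where $D\ge2$. Let $f$ be any Borel function with $f_\star\le f\le\kappa f_\star$. Given only $m,\kappa,D,\varepsilon,\delta$, one can construct, with probability at least $1-\delta$, an i.i.d. sampler whose law is within $\varepsilon$ of $p$ in total variation. The construction takes polynomial time and at most
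$$d\,(m\kappa/\varepsilon)^C\log^C(dD/\delta)$$
evaluations of $f$. Each sample then takes at most $(m\kappa/\varepsilon)^C\log^C(dD/\delta)$ evaluations on average.

### 3.2 Discussion

**What cannot be improved.** The next proposition is proved in Appendix F.

**Proposition 3.** Consider a randomized algorithm that makes at most $N$ evaluations and, for every target in a given family, outputs one sample with total variation error at most $1/4$.

- (a) For $\mathcal F_1$ with $R=51d$, we have $N\ge d$.
- (b) For $\mathcal F_K$ with integer $K$ and $R^2=Kd$, we have $N\ge K/4-1$.
- (c) Let $Q=[-D,D]^d$ with $D^2\ge8\log(32d)$, and consider the targets $f_\sigma=\max(\gamma,\varphi_{D\sigma/2})$ for $\sigma\in\{\pm1\}^d$. If all evaluations lie in $Q$, then $N\ge e^{d/32}/8-1$. The same bound holds for the targets $f_\sigma\mathbf 1_Q$ with unrestricted evaluations.

Parts (a) and (b) show that the linear dependence on $d$, and some polynomial dependence on $K$, are necessary.

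Each $f_\sigma$ is within a factor $2$ of a model with two centers. Part (c) thus gives an exponential separation between Algorithm 1 and every method that, like the one in [1], evaluates the target only on a cube containing its mass.

As $D\to\infty$, the distance in total variation between the normalized $f_\sigma\mathbf 1_Q$ and that model tends to zero. Hence the multiplicative hypothesis of Corollary 1 cannot be replaced by closeness in total variation.

**Comparison with tempering for positive mixtures.** The bounds in [5, 6] depend polynomially on the inverse of the smallest weight, and [5] needs control of two derivatives of the perturbation. Theorem 1 has neither requirement. On the other hand, those works allow non-Gaussian components, and [6] has a much better dependence on $\varepsilon$.

## 4 A Gaussian Envelope for Every PSD Model

Theorem 1 covers all but a fraction $\varepsilon$ of the target by a Gaussian mixture. At the level of existence, no mass needs to be discarded.

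**Theorem 2.** There is an absolute constant $k$ with the following property. For every $d$ and every $f\in\mathcal F_K$, some probability measure $\nu$ on $\mathbb R^d$ satisfies
$$p(x)\le K^k\int\varphi_u(x)\,d\nu(u)\qquad\text{for all }x\in\mathbb R^d.$$
In particular, this holds with $K=m$ for standard PSD models with $m$ centers, and for signed mixtures of $m$ unit Gaussians that are probability densities.

The proof, in Appendix E, uses the solution of Talagrand's convexity problem by Hua, Song and Tudose [11]. Nothing else in this paper depends on that result.

**Interpretation of the result.** Every PSD model admits an exact rejection sampler with a positive Gaussian mixture as proposal and acceptance probability $m^{-k}$. The mixture need not use the centers of the model.

A power of $m$ is necessary. In dimension one, let $g_\tau(x)=1-2(\cosh(\tau x)-1)/(3\tau^2)$. Then $g_\tau(0)=1$, and $\int g_\tau^2\gamma\to2/3$ as $\tau\to0$. The model $\gamma(x)\prod_{l\le d}g_\tau(x_l)^2$ has $m=3^d$ centers. Since $3/2>3^{1/3}$, it satisfies $p(0)\ge m^{1/3}\gamma(0)$ for small $\tau$. Every mixture of unit Gaussians is bounded by $\gamma(0)$.

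## 5 Extensions and Future Work

Theorem 1 is a complexity result, and we report no experiments. Our unoptimized choices give an exponent $C$ of about $2\cdot10^4$, so a practical version needs a sharper analysis.

We do not know whether the dependence on $1/\varepsilon$ can be made polylogarithmic. Nor do we know whether the measure in Theorem 2 can be computed efficiently from the parameters of the model.

## Organization of the Supplementary Material

- Appendix A collects notation and standard inequalities.
- Appendix B proves Propositions 1 and 2, and a moment bound for PSD models.
- Appendix C proves Lemmas 1 and 2.
- Appendix D proves Theorem 1 and Corollary 1.
- Appendix E proves Theorem 2.
- Appendix F proves Proposition 3.

## A Definitions and Notations

We identify densities with measures and write $d_{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. Relative entropy is denoted by $\mathrm{KL}$ and mutual information by $I$. The Gaussian width of a set $\mathcal T$ is $\mathbb E\sup_{v\in\mathcal T}\langle v,Z\rangle$, where $Z\sim\gamma$.

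**Affinity.** We have $\mathrm{Aff}(\varphi_u,\varphi_v)=e^{-|u-v|^2/8}$ and $\int\varphi_u^2/\varphi_v=e^{|u-v|^2}$. The affinity is subadditive in each argument, and $\mathrm{Aff}(g,h)^2\le\int g\int h$. For probability densities $g,h,\mu$, the Cauchy–Schwarz and Jensen inequalities give, respectively,
$$\int\min(g,h)\ge\tfrac12\mathrm{Aff}(g,h)^2,\qquad-2\log\mathrm{Aff}(g,h)\le\mathrm{KL}(\mu\|g)+\mathrm{KL}(\mu\|h).\tag{4}$$

**Entropy.** The mutual information $I(U;V)$ is the minimum relative entropy of the law of $(U,V)$ with respect to a product probability measure. For a probability measure $\mu$,
$$\frac1{2t}\Big|\int x\,d\mu\Big|^2\le\mathrm{KL}(\mu\|\gamma_t)\le\frac t2\int\Big|\nabla\log\frac{d\mu}{d\gamma_t}\Big|^2d\mu.\tag{5}$$
The lower bound follows by comparing $\mu$ with the translate of $\gamma_t$ that has the same mean. The upper bound, for smooth positive densities, is the Gaussian logarithmic Sobolev inequality [12].

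We also use Gibbs' inequality: $\int\log g\,d\mu\le\log\int g\,d\mu'+\mathrm{KL}(\mu\|\mu')$ for $g\ge0$.

## B Properties of the Class $\mathcal F_K$

### B.1 Proof of Proposition 1

**(a)** Translating $f$ translates $\Phi$ and multiplies it by a constant and by an exponential $e^{\langle w,\cdot\rangle}$. The first two operations clearly preserve (2).

For the third, let $\widetilde\Phi=\Phi e^{\langle w,\cdot\rangle}$ and $b=\beta w$. Then
$$(\widetilde\Phi^\beta*\gamma_t)(x)=e^{\langle b,x\rangle+t|b|^2/2}(\Phi^\beta*\gamma_t)(x+tb).$$
Apply (2) at $(x+tb,y-tb)$. This gives (2) for $\widetilde\Phi$ with $\tilde s(y)=s(y-tb)e^{\langle b,y\rangle-t|b|^2/2}$, and $\int\tilde s\gamma_t=\int s\gamma_t$.

The ratio of $f(x/\sqrt\beta)^\beta$ to $\gamma(x)$ is proportional to $\Phi(x/\sqrt\beta)^\beta$. Its condition (2) at $(\beta',t')$ is, after rescaling, the condition for $\Phi$ at $(\beta\beta',t'/\beta)$. This pair is admissible.

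**(b)** Replace $s$ by $\kappa s$.

**(c)** Use $(\Phi+\Phi')^\beta\le\Phi^\beta+\Phi'^\beta$, and take $s+s'$. ∎

### B.2 Proof of Proposition 2

**(a)** We use Lewis' determinant argument [13, 14]. Let $\psi:\mathbb R^d\to\mathbb C^m$ list a basis of the space. Translation invariance gives $\psi(x+y)=M_x\psi(y)$, where $M_x$ is continuous in $x$ and $M_{x+x'}=M_xM_{x'}$. Hence $\psi$ grows at most exponentially.

Fix $\beta$ and $t$, and put $b=a\beta\in(0,2]$. The set of matrices $M$ with $\int|M\psi|^b\gamma_t\le m$ is compact and contains an invertible matrix. Choose one that maximizes $|\det M|$. After a change of basis, we may assume that it is the identity.

For $H\succeq0$ and $\tau>0$, compare the identity with a suitable multiple of $(I+\tau H)^{1/2}$. This gives
$$\det(I+\tau H)^{b/(2m)}\le\frac1m\int(|\psi|^2+\tau\psi^*H\psi)^{b/2}\gamma_t\le1+\frac{b\tau}{2m}\int\psi^*H\psi\,|\psi|^{b-2}\gamma_t,$$
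where the second step uses concavity. Letting $\tau\to0$, we obtain
$$\|H\|\le\mathrm{Tr}\,H\le\int\psi^*H\psi\,|\psi|^{b-2}\gamma_t\le\|H\|^{1-b/2}\int(\psi^*H\psi)^{b/2}\gamma_t.$$
Therefore
$$(\psi(y)^*H\psi(y))^{b/2}\le|\psi(y)|^b\|H\|^{b/2}\le|\psi(y)|^b\int(\psi^*H\psi)^{b/2}\gamma_t.$$
For each $x$, the function $y\mapsto\sum_l|g_l(x+y)|^2$ has the form $\psi^*H\psi$. Thus (2) holds with $s=|\psi|^b$.

In (b) and (c), rescaling reduces the pair $(\beta,t)$ to $(1,1)$. It multiplies the Lipschitz constant, or the set of gradients, by $\beta\sqrt t\le1$. It therefore suffices to treat $\beta=t=1$.

**(b)** In dimension one, define $\chi(y)=\big(\int e^{-L|z-y|}\gamma(z)dz\big)^{-1}$. Since the Euclidean norm is at most the $\ell^1$ norm, the function $s(y)=\prod_{i\le k}\chi((Wy)_i)$ satisfies the pointwise bound in (2).

For $y\ge0$, restricting the integral to $z\in[y-1,y]$ gives $\chi(y)\gamma(y)\le\sqrt e\,b/(e^b-1)$, where $b=y-L$. For $b\le0$ we have $b/(e^b-1)\le1+|b|$. By symmetry,
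$$\int\chi\gamma\le2\sqrt e\,(L^2/2+L+\pi^2/6)\le2(L+2)^2.$$
The coordinates of $Wy$ are independent under $\gamma$, which proves the claim.

**(c)** Let $\mathcal T$ be the convex set, $h_{\mathcal T}$ its support function, and $v$ the projection of $y$ on $\mathcal T$. A change of variables and Jensen's inequality give
$$\log(e^F*\gamma)(x)\ge\mathbb EF(x+v+Z)-|v|^2/2.$$
Moreover,
$$F(x+y)-F(x+v+Z)\le h_{\mathcal T}(y-v)+h_{\mathcal T}(-Z),\qquad h_{\mathcal T}(y-v)=\langle v,y-v\rangle.$$
We may therefore take $s(y)=e^w\exp\sup_{v\in\mathcal T}(\langle v,y\rangle-|v|^2/2)$. The McMullen–Vitale inequality [15] states that $\mathbb E\exp\sup_{v\in\mathcal T}(\langle v,Z\rangle-|v|^2/2)\le e^w$. Hence $\int s\gamma\le e^{2w}$. ∎

### B.3 A moment bound that does not involve the coefficients

**Lemma 3.** Let $f_\star$ be a nonzero standard PSD model with $m$ centers in $[-D,D]^d$, and let $f_\star\le f\le\kappa f_\star$. Then $\int|x|^2p\le\kappa d(D+2m+1)^2$.

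*Proof.* Equip the span in (1) with the norm of $L^2(\gamma)$, and let $\Delta$ be the restriction of the derivative $\partial_l$ to it. Gram–Schmidt applied to the exponentials gives an orthonormal basis in which $\Delta$ is upper triangular. Its diagonal entries have absolute value at most $D/2$.

The adjoint of $\partial_l$ in $L^2(\gamma)$ is $x_l-\partial_l$, and
$$\|(x_l-\partial_l)g\|^2=\|\partial_lg\|^2+\|g\|^2.$$
Hence $\|\Delta^*g\|^2\le\|\Delta g\|^2+\|g\|^2$. Summing over the first $k$ basis vectors gives $\sum_{i\le k<j}\Delta_{ij}^2\le k$. Summing next over $k<m$ bounds the Frobenius norm of the strictly upper triangular part by $m$.

Thus $\|\Delta\|\le D/2+m$, and $\|x_lg\|\le(2\|\Delta\|+1)\|g\|$. Square this inequality, and sum over the coordinates and over the terms of (1). Passing from $f_\star$ to $f$ costs a factor $\kappa$. ∎

## C Finding Centers and Changing the Temperature

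### C.1 Proof of Lemma 1

Normalize $\int f=1$ and put $\ell=\log(K\Lambda)$. Let $(U_1,U_2,U_3)$ have density
$$\frac\rho\gamma(u_1+u_2+u_3)\prod_{i=1}^3\gamma_{1/3}(u_i).$$
This triple is exchangeable, and its sum $X$ has law $\rho$. The pair $(X,3U_2)$ has the law of the pair $(X,Y)$ in (3). All moments and entropies below are finite, because $\rho/\gamma$ grows at most exponentially.

**1. The pieces share little information.** By (2), the joint density is at most
$$\Lambda\cdot s(u_1)\gamma_{1/3}(u_1)\cdot(\Phi*\gamma_{1/3})(u_2+u_3)\gamma_{1/3}(u_2)\gamma_{1/3}(u_3).$$
This is at most $K\Lambda$ times a product of two probability densities. Hence $I(U_1;U_2)\le I(U_1;(U_2,U_3))\le\ell$.

Let $e_i$ be the relative entropy of $(U_1,\dots,U_i)$ with respect to $\gamma_{1/3}^{\otimes i}$. The two bounds read
$$e_2\le2e_1+\ell,\qquad e_3\le e_1+e_2+\ell.\tag{6}$$

**2. Two pieces predict nearly the same center.** Define
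$$v_1=3\mathbb E[U_3|U_1],\qquad v_2=3\mathbb E[U_3|U_2],\qquad w=3\mathbb E[U_3|U_1,U_2],\qquad a=\tfrac16\mathbb E|v_1|^2.$$
The density of $U_1$ relative to $\gamma_{1/3}$ is $(\rho/\gamma)*\gamma_{2/3}$, and its logarithmic gradient at $U_1$ is $v_1$. The upper bound in (5) gives $e_1\le a$.

The chain rule and the lower bound in (5) give $e_3-e_2\ge\frac16\mathbb E|w|^2$. Together with (6), this yields
$$\mathbb E|w|^2\le6a+6\ell,\qquad\mathrm{KL}(\rho\|\gamma)=e_3\le3a+2\ell.\tag{7}$$

For $i=1,2$ we have $v_i=\mathbb E[w|U_i]$, so $\mathbb E|w-v_i|^2=\mathbb E|w|^2-6a\le6\ell$. Therefore $\mathbb E|v_1-v_2|^2\le24\ell$, that is,
$$\mathbb E\langle v_1,v_2\rangle\ge6a-12\ell.\tag{8}$$

**3. The estimator.** Construct $\hat v$ from $Y=3U_2$ using fresh randomness. Since $v_2=\frac32\mathbb E[X|Y]-\frac12Y$, we have $\mathbb E[\hat v|U_2]=v_2$. Also $\mathbb E|X-\mathbb E[X|Y]|^2\le\mathbb E|X-Y|^2=2d$. Hence
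$$\mathbb E|\hat v|^2\le6a+\frac94\cdot\frac{2d}{5d}\le6a+1.\tag{9}$$

**4. A measure close to both $\rho$ and $\varphi_{\hat v}$.** Draw $X'$ from the conditional law of $X$ given $U_1$, again using fresh randomness. Let $\mu$ be the conditional law of $X'$ given $U_2$. Since $X'\sim\rho$, data processing gives
$$\mathbb E\,\mathrm{KL}(\mu\|\rho)=I(X';U_2)\le I(U_1;U_2)\le\ell.$$

We have $\mathbb E[X'|U_1,U_2]=U_1+\frac23v_1$ and $\mathbb E[U_1|U_2]=v_2/3$. By (8),
$$\mathbb E\langle X',\hat v\rangle=\mathbb E\langle X',v_2\rangle=\tfrac13\mathbb E|v_2|^2+\tfrac23\mathbb E\langle v_1,v_2\rangle\ge6a-8\ell.$$
Combining this with (7) and (9),
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\mu\|\varphi_{\hat v})&=I(X';U_2)+\mathrm{KL}(\rho\|\gamma)-\mathbb E\langle X',\hat v\rangle+\tfrac12\mathbb E|\hat v|^2\\&\le\ell+(3a+2\ell)-(6a-8\ell)+3a+\tfrac12=11\ell+\tfrac12.\end{aligned}$$
By (4) and Jensen's inequality, $\mathbb E\,\mathrm{Aff}(\rho,\varphi_{\hat v})^2\ge e^{-12\ell-1/2}\ge\frac12(K\Lambda)^{-12}$. ∎

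### C.2 Proof of Lemma 2

The case $j=0$ is trivial. By Proposition 1(a), we may assume $u=0$ and $\int f=1$. Put $Z_\beta=\int\Phi^\beta\gamma_{1/\beta}$, so that $Z_1=1$.

**1. The normalizing constants.** Take $x=y$ and $t=1/(2\beta)$ in (2). Take square roots and integrate against $\gamma_t$. By Cauchy–Schwarz,
$$Z_{\beta/2}=\int\Phi(2y)^{\beta/2}\gamma_t(y)dy\le\sqrt{KZ_\beta}.$$
By induction, $Z_\beta\le K$ for every $\beta=2^{-j}$.

**2. A mean value inequality.** Apply (2) with exponent $\beta/2$ at the pair $(x-y,y)$. Taking square roots and integrating in $y$ as before gives
$$\Phi(x)^{\beta/2}\le K\,(\Phi^{\beta/2}*\gamma_{2t})(x).$$
Choose $2t=1/\beta-1$ and integrate against $\gamma$. This shows that $\int\Phi^{\beta/2}\gamma\le K\int\Phi^{\beta/2}\gamma_{1/\beta}$.

**3. Conclusion.** Jensen's inequality gives $\int\Phi^{1-\beta/2}\gamma\le1$. By Cauchy–Schwarz,
$$\mathrm{Aff}(p,\gamma)^2=\Big(\int\Phi^{1/2}\gamma\Big)^2\le\int\Phi^{\beta/2}\gamma.$$
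For $\beta=2^{-j}$, it follows that
$$\mathrm{Aff}(p_j,\gamma)=Z_\beta^{-1/2}\int\Phi^{\beta/2}\gamma_{1/\beta}\ge K^{-3/2}\mathrm{Aff}(p,\gamma)^2.\qquad∎$$

## D The Sampling Algorithm

### D.1 Proof of Theorem 1

Define
$$S=\{u:\mathrm{Aff}(p,\varphi_u)\ge\theta\},\qquad r^2=544\log(1/\alpha),\qquad B_0=\alpha^{-1093}.$$
The set $S$ is nonempty by Lemma 1 with $\rho=p$. Write $u_j=2^{-j/2}u$. By Lemma 2,
$$\mathrm{Aff}(p_j,\varphi_{u_j})\ge\alpha\qquad\text{for all }u\in S\text{ and }j\ge0.\tag{10}$$

We prove the following invariant by downward induction on $j$:

> At the start of level $j$, every point $u_j$ with $u\in S$ is within distance $\sqrt2r$ of the list $\mathcal C$.

Probabilities within a level are conditional on the preceding levels.

**1. Initialization.** Let $u\in S\setminus\{0\}$ and $H=\{x:\langle x,u\rangle\ge|u|^2/2\}$. By Chebyshev's inequality,
$$\theta\le\sqrt{p(H)}+\sqrt{\varphi_u(H^c)}\le(2R+2)/|u|.$$
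Thus $|u|\le4R/\theta$ and $|u_J|\le1$. The invariant holds at level $J$.

**2. Truncation.** Assume the invariant at level $j$, and let $E=\{p_j>B_0q\}$. Then $\varphi_c(E)\le1/B_0$ for every $c\in\mathcal C$. For $u\in S$, choose $c$ within $\sqrt2r$ of $u_j$. By Cauchy–Schwarz,
$$\varphi_{u_j}(E)\le(e^{2r^2}/B_0)^{1/2}=\alpha^{5/2}.$$
Together with (10), this gives
$$\mathrm{Aff}(p_j\mathbf 1_E,\varphi_{u_j})\le\alpha/4,\qquad\mathrm{Aff}(p_j\mathbf 1_{E^c},\varphi_{u_j})\ge3\alpha/4.\tag{11}$$
Since $S$ is nonempty, it follows that $p_j(E^c)\ge\alpha^2/2$.

**3. Normalization.** Let $\zeta=\int f_j$ and $W=|\mathcal C|f_j(X)/q(X)$. Since $\mathbb EW=\zeta$, each average in line 2 exceeds $8\zeta$ with probability at most $1/8$.

The variable $W\mathbf 1_{E^c}(X)$ lies in $[0,nB_0\zeta]$ and has mean at least $\alpha^2\zeta/2$. By Chebyshev's inequality, each average is below $\alpha^2\zeta/4$ with probability at most $8B_0/(B\alpha^2)\le1/8$.

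By Hoeffding's inequality, the median lies in $[\alpha^2\zeta/4,8\zeta]$ except with probability $2^{-P}$. In that case $1\le\lambda\zeta\le32\alpha^{-2}\le B/B_0$, and hence
$$h=\lambda f_j\ \text{ on }E^c,\qquad p_j\mathbf 1_{E^c}\le h\le32\alpha^{-2}p_j.\tag{12}$$

**4. Each new center removes mass.** Suppose $j\ge1$ and (12) holds. Consider a call $\mathrm{Center}(g)$ with $\int g\ge\alpha^2/16$. Then $\rho=g/\int g\le512\alpha^{-4}p_j$. We have $f_j\in\mathcal F_K$ by Proposition 1(a), and $512K\alpha^{-4}\le\alpha^{-5}$. Without the cap $T$, Lemma 1 and (4) would give
$$\mathbb E\int\min(\rho,\varphi_{\hat v})\ge\alpha^{60}/4.$$

Drawing $X$ takes $B|\mathcal C|/\int g$ proposals on average. Given $Y=y$, drawing one $X_i$ takes $B(q*\gamma_2)(y)/(g*\gamma_2)(y)$ proposals on average. Since $Y$ has density $(g*\gamma_2)/\int g$, this also averages to $B|\mathcal C|/\int g$.

The expected total is therefore at most $96\,dnB\alpha^{-2}$. By Markov's inequality, the cap is exceeded with probability at most $96\alpha^{61}\le\alpha^{60}/8$. The center $c$ actually returned thus satisfies
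$$\mathbb E\int\min(g,\varphi_c)\ge\frac{\alpha^2}{16}\cdot\frac{\alpha^{60}}8.$$
The integral on the left is exactly the mass removed when $g$ is replaced by $(g-\varphi_c)_+$.

The residual mass never increases, and it starts at no more than $32\alpha^{-2}$. Consider a block of $\alpha^{-65}$ calls, conditionally on the past. Let $\omega$ be the probability that the mass is still at least $\alpha^2/16$ at the end of the block. Summing the expected decrements gives
$$\omega\,\alpha^{-65}\cdot\alpha^{62}/128\le32\alpha^{-2},$$
so $\omega\le4096\alpha\le1/2$. There are $1/\alpha\ge P$ blocks. Hence, except with probability $2^{-P}$, the final residual $g$ has mass below $\alpha^2/16$.

**5. The invariant is restored.** We have $h\le g+\sum_i\varphi_{c_i}$. By (11) and (12), every $u\in S$ satisfies
$$\frac{3\alpha}4\le\mathrm{Aff}(h,\varphi_{u_j})\le\frac\alpha4+n\max_ie^{-|c_i-u_j|^2/8}.$$
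Thus $\min_i|c_i-u_j|^2\le8\log(2n/\alpha)\le r^2$. Multiplying by $\sqrt2$ gives the invariant at level $j-1$.

**6. The last level.** At $j=0$, suppose that $p(E)\ge\varepsilon$. Apply Lemma 1 to $\rho=p\mathbf 1_E/p(E)$, with $\Lambda=1/\varepsilon$. It gives a point $u$ such that
$$\mathrm{Aff}(p\mathbf 1_E,\varphi_u)^2\ge\tfrac\varepsilon2P^{-12}\ge\theta^2.$$
Then $u\in S$, which contradicts the first inequality in (11).

Therefore $p(E)<\varepsilon$. Since $h\le\lambda f$ with equality on $E^c$, properties (i) and (iii) follow. Moreover $\int h\ge1/2$ by (12), so one sample takes at most $2nB$ proposals on average. This proves (ii).

**7. Failure probability and cost.** Let $L=\log_2(2R)$. Then $J\le2L+3+14\log_2P$, and the total failure probability is at most
$$2(J+1)2^{-P}\le L\,2^{-P/2}\le\delta.$$
Each level uses at most $(8P+1)nB+nT\le dP^C$ evaluations, with $O(dn)$ other operations per evaluation. ∎

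### D.2 Proof of Corollary 1

If $\eta$ is known, rescale the coordinates and apply Theorem 1, using Propositions 1(b) and 2(a) and Lemma 3. We reduce the general case to this one. Let $\xi\in(0,1/2]$ be a precision, chosen at the end.

**1. Estimating the bandwidth.** Write $f_\star(x)=e^{-2\sum_l\eta_lx_l^2}|G(x)|^2$, where $G$ is a vector-valued sum of $m$ exponentials. Draw $z$ uniformly in $[0,1]^d$. Almost surely $G(z)\ne0$, because $G$ is analytic and nonzero.

Fix a coordinate $l$, with unit vector $e_l$. The sequence $i\mapsto G(z+ie_l)$ obeys a linear recurrence of order $m$ whose characteristic roots lie in $[e^{-2D^2},e^{2D^2}]$. Let $M_N=\max_{0\le i<m}|G(z+(N+i)e_l)|$. Running the recurrence forward and backward gives
$$|\log(M_{N+1}/M_N)|\le m\log(1+e^{2D^2})\le3mD^2.$$
Consequently, for $N\ge m$, the observable quantities $F_N=\max_{0\le i<m}f(z+(N+i)e_l)$ satisfy
$$\log(F_0/F_N)=2\eta_lN^2+O(mD^2N+\log\kappa).$$
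Take $N$ to be a sufficiently large polynomial in $m,\kappa,D,1/\xi$. Then $\hat\eta_l=\log(F_0/F_N)/(2N^2)$ satisfies $|\eta_l/\hat\eta_l-1|\le\xi$. This uses $2md$ evaluations in total, whatever the value of $\xi$.

**2. An auxiliary target.** Pass to the coordinates $y_l=2\sqrt{\hat\eta_l}\,x_l$. The function $f^\circ=f\,e^{2\sum_l(\eta_l-\hat\eta_l)x_l^2}$ is within a factor $\kappa$ of a standard model with centers in $[-4D^{3/2},4D^{3/2}]^d$. The exponent in its definition has absolute value at most $\xi|y|^2$.

Let $\tilde f$ equal $f$ on the ball $\mathcal B=\{|y|^2\le1/\xi\}$ and $f^\circ$ outside it. Then $\tilde f\in\mathcal F_{8\kappa m}$. By Lemma 3, the normalized versions of both $f$ and $\tilde f$ have second moment at most
$$R^2=8\kappa d(4D^{3/2}+2m+1)^2.$$
They have the same conditional law on $\mathcal B$, so their total variation distance is at most $2R^2\xi$.

**3. Coupling the runs.** Run Algorithm 1 on $\tilde f$ with parameters $8\kappa m,R,\varepsilon/2,\delta/2$. These do not depend on $\xi$. Let $M$ be a deterministic bound on the number of standard Gaussian vectors that it draws. Except with probability $\delta/2$, all of them have norm at most $b=\sqrt{2dM/\delta}$.

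Suppose that the current centers have norm at most $b'$, where $b'\ge b$. Then all proposals have norm at most $3b'$, we have $|Y|\le4b'$, and the next centers have norm at most $10b'$. Hence all centers and evaluation points have norm at most $3\cdot10^Jb$.

For $\xi$ small enough, these points lie in $\mathcal B$, so the runs on $f$ and on $\tilde f$ coincide. The two resulting functions $h$ agree on $\mathcal B$. Outside $\mathcal B$, both are bounded by $Bq$, whose mass there is at most $Bn\xi(9\cdot100^Jb^2+d)$. On the success event of Theorem 1, the function obtained from $\tilde f$ has mass at least $1/2$.

All these bounds are polynomial in the parameters. An inverse polynomial choice of $\xi$ therefore makes the additional error at most $\varepsilon/2$, and at most doubles the cost per sample. ∎

## E Proof of Theorem 2

We use the following result.

**Theorem** (Hua, Song and Tudose [11, Corollary 1.2]). There is an absolute constant $c>0$ with the following property. Let $\xi$ be a centered random vector in $\mathbb R^d$ such that $\mathbb P(|\langle\xi,v\rangle|\ge t)\le2e^{-t^2/2}$ for all unit vectors $v$ and all $t\ge0$. Then $c\xi$ has the law of a sum $G_1+G_2+G_3$ of three standard Gaussian vectors, which may be dependent.

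Choose an integer $n_0\ge6/c^2$ and set $k=3n_0$. Suppose that
$$\mathbb Ee^{\langle w,\xi\rangle}\le e^{|w|^2}\qquad\text{for all }w.\tag{13}$$
Then $\xi$ is centered. Since $\sqrt{3/n_0}/c\le1/\sqrt2$, the theorem applies to $(\sqrt{3/n_0}/c)\,\xi$. Thus $\xi$ has the law of $n_0(G_1+G_2+G_3)/\sqrt k$. Repeating each term $n_0$ times, we see that *$\xi$ is a sum of $k$ vectors, each with law $\gamma_{1/k}$*.

Normalize $\int f=1$. Let $X$ take finitely many values, all in $\{p>0\}$. We first find a probability measure $\nu$, supported on the convex hull of these values, such that
$$\mathbb E\log p(X)\le k\log K+\mathbb E\log(\nu*\gamma)(X).\tag{14}$$

**1. A decomposition of $X$.** Let $\nu$ maximize $\mathbb E\log(\nu*\gamma_2)(X)$ over all probability measures. We use standard properties of this problem [16]. Projecting $\nu$ on the convex hull of the values of $X$ cannot decrease the objective. By compactness and Carathéodory's theorem, there is a maximizer with finite support in that hull.

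Perturbing $\nu$ towards a point mass gives
$$\Gamma(v):=\mathbb E\frac{\gamma_2(X-v)}{(\nu*\gamma_2)(X)}\le1\qquad\text{for all }v\in\mathbb R^d.$$
Since $\int\Gamma\,d\nu=1$, equality holds on the support of $\nu$.

Given $X$, draw $V$ with probabilities proportional to $\nu(\{v\})\gamma_2(X-v)$. Then $V\sim\nu$, and
$$\mathbb E\big[e^{\langle w,X-v\rangle-|w|^2}\,\big|\,V=v\big]=\Gamma(v+2w)\le1.$$
So $X-V$ satisfies (13) conditionally on $V$. In particular $\mathbb E[X|V]=V$. On an enlarged probability space,
$$X=\sum_{i=1}^kU_i,\qquad U_i=V/k+\xi_i,$$
where each $\xi_i$ has law $\gamma_{1/k}$ and is independent of $V$. Put $\iota=I(V;U_1)$. Then
$$\mathrm{KL}(U_i\|\gamma_{1/k})=\frac{\mathbb E|V|^2}{2k}-\iota.\tag{15}$$

**2. An upper bound for $p$.** Take $\beta=1$ and $t=1/k$ in (2). Convolving in $x$ gives
$$(\Phi*\gamma_\tau)(x+y)\le s(y)(\Phi*\gamma_{\tau+t})(x).$$
Iterating, and using $(\Phi*\gamma)(0)=1$, we obtain $\Phi(X)\le\prod_is(U_i)$. By Gibbs' inequality and (15),
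$$\mathbb E\log\Phi(X)\le k\log K+\tfrac12\mathbb E|V|^2-k\iota.$$
Since $\mathbb E|X|^2=\mathbb E|V|^2+\mathbb E|X-V|^2$, this reads
$$\mathbb E\log p(X)\le k\log K+\mathbb E\log\gamma(X-V)-k\iota.\tag{16}$$

**3. A lower bound for mixtures.** Let $W$ be any bounded random vector coupled with $X$, with law $\nu_W$. Gibbs' inequality, applied conditionally on $X$, gives
$$\mathbb E\log(\nu_W*\gamma_t)(X)\ge\mathbb E\log\gamma_t(X-W)-I(X;W).\tag{17}$$
By the construction of $V$, equality holds for $t=2$ and $W=V$.

**4. Comparing the two informations.** Let $U'=V/k+\xi'$, where $\xi'\sim\gamma_{1/k}$ is independent of $(X,V)$. Let $W=\mathbb E[V|U']$. The logarithmic gradient of the density of $U'$ relative to $\gamma_{1/k}$, evaluated at $U'$, is $W$. By (5) and (15),
$$\mathbb E|V-W|^2=\mathbb E|V|^2-\mathbb E|W|^2\le2k\iota.$$
Data processing gives $I(X;W)\le\iota$. Since $\mathbb E[X|V,U']=V$, we also have $\mathbb E|X-W|^2=\mathbb E|X-V|^2+\mathbb E|V-W|^2$.

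The optimality of $\nu$ and (17) with $t=2$ now imply
$$-\tfrac14\mathbb E|X-V|^2-I(X;V)\ge-\tfrac14\mathbb E|X-V|^2-\tfrac k2\iota-\iota.$$
Hence $I(X;V)\le(k/2+1)\iota\le k\iota$. Substitute this into (16), and apply (17) with $t=1$ and $W=V$. This proves (14).

**5. From averages to a pointwise bound.** Let $\mathcal X$ be a finite subset of $\{p>0\}$. As $\nu$ ranges over the probability measures on its convex hull, the vectors $y=((\nu*\gamma)(x))_{x\in\mathcal X}$ form a compact convex subset of $(0,\infty)^{\mathcal X}$.

The function $\sum_x\lambda_x\log(p(x)/y_x)$ is convex in $y$ and linear in the probability vector $\lambda$. By (14) and the minimax theorem, some $\nu$ satisfies $p\le K^k\,\nu*\gamma$ at every point of $\mathcal X$.

The sub-probability measures on $\mathbb R^d$ form a compact set for the vague topology. Each constraint $p(x)\le K^k(\nu*\gamma)(x)$ is closed, since $\gamma$ is continuous and vanishes at infinity. By the finite intersection property, one measure satisfies all the constraints. It is nonzero, and normalizing it only increases the right-hand sides. ∎

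## F Proof of Proposition 3

**(a)** Let $f(x)=e^{\langle\mu,x\rangle}\gamma(x)$ with $\mu\sim\mathcal N(0,256d\,I_d)$. With probability at least $0.9$, we have $|\mu|^2\le2560d^2$, so the target belongs to the family. The target gives mass at least $3/4$ to the ball of radius $2\sqrt d$ around $\mu$. The output must therefore fall in this ball with overall probability at least $0.45$.

Each evaluation reveals one linear form of $\mu$. If $N<d$, some unit vector $w$ is orthogonal to all the queries. Conditionally on the answers and on the algorithm's randomness, $\langle\mu,w\rangle\sim\mathcal N(0,256d)$. The probability of hitting the ball is then at most $4\sqrt d/\sqrt{512\pi d}<0.1$, a contradiction.

**(b)** Partition $\mathbb R^d$ into sets $A_1,\dots,A_K$ of equal Gaussian measure. The target $(1+(K-1)\mathbf 1_{A_i})\gamma$ belongs to the family and gives probability at least $1/2$ to $A_i$.

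Run the algorithm on $\gamma$. Its queries and output meet at most $N+1$ of the sets. For every other index $i$, the run on the $i$-th target is identical, and its output misses $A_i$. Averaging over $i$ gives $(N+1)/K\ge1/4$.

**(c)** The function $f_\sigma$ differs from $\gamma$ only on $H_\sigma=\{x:\langle x,\sigma\rangle>Dd/4\}$. By symmetry, this set has target probability $1/2$. The complement of $Q$ has target probability at most $4de^{-D^2/8}\le1/8$. The output must therefore lie in $H_\sigma\cap Q$ with probability at least $1/8$.

For a fixed $x\in Q$ and uniform $\sigma$, Hoeffding's inequality gives $\mathbb P(x\in H_\sigma)\le e^{-d/32}$. Comparing with the run on $\gamma$, as in (b), we obtain $(N+1)e^{-d/32}\ge1/8$.

For the targets $f_\sigma\mathbf 1_Q$, the same argument applies by comparison with the run on $\gamma\mathbf 1_Q$. ∎
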